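# Mixed constraints of degenerating rank: critical exponents for first- and second-order conditions

Claude

*Autonomous unpublished manuscript*

We study a fixed-endpoint problem of Lagrange with $C^2$ data, mixed equality and inequality constraints, and piecewise continuous or bounded measurable controls. The constraints may lose rank on a null set of times along the solution. Let $\gamma(t)$ be the least eigenvalue of their Gram matrix after Valentine's slack variables are introduced. If $\gamma^{-1}$ is integrable, the maximum principle holds, over regular control values, with an absolutely continuous costate. For equality constraints the second-order condition holds as well. With inequalities, a normal solution satisfies the second-order condition on the critical cone if $\gamma^{-3/2}$ is integrable. Neither exponent can be lowered, and we determine which bounds on the distribution function of $\gamma$ guarantee multipliers and which guarantee the second-order condition.

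*Keywords:* optimal control; mixed constraints; second-order necessary conditions; full rank; slack variables.

## 1. Introduction

De Pinho & Rosenblueth (2007) obtain second-order conditions for mixed constraints in two steps. Inequalities become equalities through the slack variables of Valentine (1937), and equalities are removed by an implicit function theorem of Hestenes (1966). In their Section 5 they separate two meanings of full rank for a matrix $A(t)$ built from the constraints. One asks that $\det A(t)A^*(t)>0$ almost everywhere. The other, used by de Pinho & Ilchmann (2002), asks for a positive lower bound.

Our purpose is to find where, between these two notions, the necessary conditions cease to hold. How fast may the rank degenerate along a solution, and is the answer the same for conditions of first and second order?

Second-order conditions for mixed constraints are usually proved under uniform regularity (see e.g. Milyutin & Osmolovskii, 1998; Osmolovskii, 2012). For first-order conditions, full rank has been replaced by bounded slope, calmness, constant rank and asymptotic hypotheses (Clarke & de Pinho, 2010; Li & Ye, 2016; Andreani *et al.*, 2020; Moreira & de Oliveira, 2026), which involve points near the solution. Without regularity, measures or charges enter the adjoint equation (Becerril & de Pinho, 2021; Dmitruk & Osmolovskii, 2022; Arutyunov & Karamzin, 2023). The closest work known to us is Becerril & Cortez (2026). For one inequality $g\le0$, with emphasis on nonregular endpoints, they give conditions for nondegeneracy, normality and the vanishing of the charge in a weak maximum principle. They also identify integrability of $|g_u|^{-1}$ as a threshold for degeneration. The first half of our condition (R) below is of that type.

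The problem is to minimize $I(x,u)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$ subject to

a. $x:T\to\mathbb R^n$ absolutely continuous and $u:T\to\mathbb R^m$ of class $\mathcal U$;

b. $\dot x(t)=f(t,x(t),u(t))$ a.e. in $T$;

c. $x(t_0)=\xi_0$, $x(t_1)=\xi_1$;

d. $\varphi_\alpha(t,x(t),u(t))\le0$ $(\alpha\in R)$ and $\varphi_\beta(t,x(t),u(t))=0$ $(\beta\in Q)$ a.e. in $T$.

Here $T=[t_0,t_1]$, $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$, and $L,f,\varphi$ are $C^2$ in all variables on $\mathbb R\times\mathbb R^n\times\mathbb R^m$. Throughout, $\mathcal U$ is either the class of piecewise continuous functions or that of bounded measurable functions.

The answer depends on one function $\gamma$, computed along the solution alone. Integrability of $\gamma^{-1}$ gives the maximum principle over regular control values, and the second-order condition for variations that lift to Valentine's problem (Theorem 4.1). For normal solutions, integrability of $\gamma^{-3/2}$ gives the second-order condition on the critical cone (Theorem 5.1). Both exponents are optimal (Theorem 6.1). Between them there are normal solutions at which Valentine's problem satisfies its second-order condition while the original problem does not.

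The idea is to delete the times at which $\gamma<\delta$, using the change of time of Dubovitskii & Milyutin (1965). At the remaining times the implicit function theorem absorbs displacements of order $\delta$. The deletion displaces the state by about the measure of the deleted set, so it is harmless when that measure is $o(\delta)$.

We retain linear independence at almost every time, so our theorems do not contain the results under other qualifications quoted above. They go beyond the uniform theory only when the optimal control fails to be Lipschitz where the rank is lost (Note 2.2).

## 2. The rank along a process

Let $\mathcal A$ be the set of points $(t,x,u)$ satisfying the constraints in (d), and let $^*$ denote transpose. Define
$$H(t,x,u,p,\mu,\lambda):=\langle p,f\rangle-\lambda L-\langle\mu,\varphi\rangle,\qquad G(t,x,u):=\varphi_u\varphi_u^*+4\operatorname{diag}(|\varphi_1|,\dots,|\varphi_q|).$$
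At a point of $\mathcal A$, the matrix $G$ is nonsingular exactly when the $u$-gradients of the active constraints are linearly independent. Such a point is called *regular*.

Fix an admissible process $(x_0,u_0)$. Functions written without arguments are evaluated along it. Put $w_\alpha:=(-\varphi_\alpha)^{1/2}$ for $\alpha\in R$.

**DEFINITION 2.1**

- *Degeneracy.* Let $\gamma(t)$ be the least eigenvalue of $G(t,x_0(t),u_0(t))$, and let $\ell(\delta):=\operatorname{meas}\{t\in T\mid\gamma(t)<\delta\}$. We shall use the condition
$$\gamma^{-1/2}\in L^1(T)\quad\text{and}\quad\liminf_{\delta\downarrow0}\ell(\delta)/\delta=0.\tag{R}$$

- *Multipliers.* A multiplier is a triple $(\lambda_0,p,\mu)$ with $\lambda_0\ge0$, $p$ absolutely continuous, $\mu$ integrable and $\lambda_0+|p(t)|\ne0$ on $T$, such that a.e.
$$\dot p=-H_x^*,\qquad H_u=0,\qquad\mu_\alpha\varphi_\alpha=0\quad(\alpha\in R),\tag{1}$$
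and $\mu_\alpha\ge0$ $(\alpha\in R)$.

- *Normality.* The process is normal if (1), with $\lambda_0=0$, $p$ absolutely continuous and $\mu$ integrable, implies $p\equiv0$.

- *Variations.* Consider pairs $(y,v)$ with $v$ of class $\mathcal U$, $\dot y=f_xy+f_uv$ and $y(t_0)=y(t_1)=0$. Put $g:=\varphi_xy+\varphi_uv$. The following relations are understood a.e.
  - $\mathcal Y$ consists of the pairs with $g_i=0$ wherever $\varphi_i=0$ $(i=1,\dots,q)$.
  - $\mathcal Y_s$ consists of the pairs in $\mathcal Y$ for which there are $\eta_\alpha$ of class $\mathcal U$ with $g_\alpha+2w_\alpha\eta_\alpha=0$, and $\eta_\alpha=0$ wherever $w_\alpha=0$ $(\alpha\in R)$.
  - Given a multiplier, the critical cone $\mathcal C$ consists of the pairs with $g_\beta=0$ $(\beta\in Q)$, $\mu_\alpha g_\alpha=0$, and $g_\alpha\le0$ wherever $\varphi_\alpha=0$ $(\alpha\in R)$.

- *Second variation.* Given a multiplier,
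$$J(y,v):=-\int_T\{\langle y,H_{xx}y\rangle+2\langle y,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt.$$

We have $\mathcal Y_s\subset\mathcal Y\subset\mathcal C$, and the three sets coincide if $r=0$. The set $\mathcal Y$ is the set $Y_2$ of de Pinho & Rosenblueth (2007), read almost everywhere.

**NOTE 2.2** If $\gamma^{-1}\in L^1$ then (R) holds, since $\ell(\delta)\le\delta\int_{\{\gamma<\delta\}}\gamma^{-1}dt=o(\delta)$.

The matrix $A$ of the introduction satisfies $AA^*=\varphi_u\varphi_u^*+\operatorname{diag}(\varphi_i^2)\le CG$, and hence $\det AA^*\le C\gamma$. Thus (R) holds whenever $1/\det AA^*$ is integrable.

On the other hand, if $u_0$ is Lipschitz near a zero of $\gamma$, then so is $\gamma$, and (R) fails.

## 3. Auxiliary results

Assume in this section that $(x_0,u_0)$ solves the problem and that (R) holds. Treat cost and time as states, and put
$$X=(x^0,t,x),\quad z=(u,w),\quad F(X,z):=(L,1,f),\quad\psi(X,z):=\varphi+(w_1^2,\dots,w_r^2,0,\dots,0).$$
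Let $\pi X:=(t,x)$.

To provide for the maximum condition, fix finitely many regular points $(\tau_j,x_0(\tau_j),u_j)$, possibly none. Cut $T$ at each $\tau_j$ and insert an interval of length one. This gives an interval $S=[0,\bar s]$, whose remaining part we identify with $T$. Let $\nu_0=1$ on $T$ and $\nu_0=0$ on the inserted intervals.

On $T$, let $(X_0,z_0)$ be the given process with its accumulated cost and its slacks. On the $j$th inserted interval, keep $X_0$ constant and let $z_0$ consist of $u_j$ and its slacks. Then
$$X_0'=\nu_0F(X_0,z_0),\qquad\psi(X_0,z_0)=0.$$
The matrix $D:=\psi_z$ satisfies $DD^*=G$. Extend $\gamma$ to $S$ accordingly, and set
$$\sigma:=\gamma^{1/2},\qquad D^+:=D^*(DD^*)^{-1}.$$
Then $\sigma$ is bounded and $|D^+|=1/\sigma\in L^1(S)$.

Our first lemma is a quantitative form of Hestenes' construction (see de Pinho & Rosenblueth, 2007, Lemma 3.2).

**LEMMA 3.1** *There are $c,C>0$, independent of $s$, with the following property. Suppose $\gamma(s)>0$ and*
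$$\Delta:=|X-X_0(s)|+|z-z_0(s)|\le c\sigma(s),\qquad k:=|\psi(X,z)+e|\le c\gamma(s).$$
*Then $\psi(X,z+D^+b)+e=0$ has exactly one solution $b$ with $|b|\le2c\gamma(s)$. It satisfies*
$$|b|\le2k,\qquad|b+\psi(X,z)+e|\le Ck(\Delta/\sigma+k/\gamma).$$
*Moreover, $b$ is continuous in $(X,z,e,D)$ and $C$-Lipschitz in $(X,z,e)$.*

*Proof.* Let $M$ bound $\psi'$ and $\psi''$ within distance one of the range of $(X_0,z_0)$. Choose $c$ with $6Mc\le1$ and $3c\sup\sigma\le1$. Put $\Theta(b):=b-\psi(X,z+D^+b)-e$. For $|b|\le2c\gamma$,
$$|\Theta'(b)|=|(D-\psi_z(X,z+D^+b))D^+|\le M(\Delta/\sigma+|b|/\gamma)\le3Mc\le\tfrac12.$$
Since $|\Theta(0)|=k$, the map $\Theta$ is a contraction of that ball, and its fixed point has $|b|\le2k$. The displayed bound, applied between $0$ and $b$, estimates $|b-\Theta(0)|$. The dependence on parameters follows from the contraction principle. ∎

A *path* is a triple $(X,z,\nu)$ on $S$ such that:

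- $z$ and $\nu$ are of class $\mathcal U$;
- $X'=\nu F(X,z)$ and $X(0)=X_0(0)$;
- $\nu\ge0$, and the nonzero values of $\nu$ are bounded away from zero;
- $(t,x,u)\in\mathcal A$ a.e. where $\nu>0$.

**LEMMA 3.2** *If a path satisfies $\pi X(\bar s)=\pi X_0(\bar s)$, then $x^0(\bar s)\ge I(x_0,u_0)$.*

*Proof.* The nondecreasing function $t(\cdot)$ maps $S$ onto $T$ and carries $\nu\,ds$ to Lebesgue measure. Let $s(t)$ be the least preimage of $t$. The function $X$ is constant wherever $t(\cdot)$ is constant, and $s(t(s))=s$ a.e. where $\nu>0$. Changing variables, $(x(s(t)),u(s(t)))$ is admissible and has cost $x^0(\bar s)$. In the piecewise continuous case, $\{\nu>0\}$ is a finite union of intervals, so the new control is piecewise continuous. ∎

Now fix $V$ of class $\mathcal U$ and $Y$ such that
$$Y'=\nu_0(F_XY+F_zV),\qquad Y(0)=0,\qquad\psi_XY+DV=0.\tag{2}$$
The pair $(0,0)$ is allowed. Put $F^{(2)}:=\frac12F''(Y,V)^2$ and $\psi^{(2)}:=\frac12\psi''(Y,V)^2$.

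A *direction* is a triple $d=(\kappa,\zeta,\rho)$ of class $\mathcal U$, with values in $\mathbb R\times\mathbb R^{m+r}\times\mathbb R^q$, such that $\rho_\alpha\ge0$ $(\alpha\in R)$, $\rho_\beta=0$ $(\beta\in Q)$, and $\kappa$ is a nonnegative constant on each inserted interval. Directions form a convex cone. Define
$$\begin{aligned}Z(s,\chi,d)&:=\zeta-D^+(\psi_X\chi+D\zeta+\psi^{(2)}+\rho),\\ N(s,\chi,d)&:=\nu_0\big(F_X\chi+F_zZ(s,\chi,d)+F^{(2)}\big)+\kappa F.\end{aligned}$$
Let $\xi_d$ solve $\xi'=N(s,\xi,d)$, $\xi(0)=0$, and put $Z_d(s):=Z(s,\xi_d(s),d)$. This equation is affine in $\xi$, with integrable coefficients of size $O(1/\sigma)$. Both $\xi_d$ and $Z_d$ are affine in $d$.

**LEMMA 3.3** *Let $\Sigma$ be the convex hull of finitely many directions. There are constants $K,C$, a sequence $\epsilon\downarrow0$ and, for each $\epsilon$, a set $E$ and paths $(X,z,\nu)$ indexed by $d\in\Sigma$, such that:*

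i. *On $E$, $\gamma<K\epsilon^2$ a.e. and $\nu=0$.*

ii. *Off $E$, $\gamma\ge K\epsilon^2/2$, $\nu=\nu_0+\epsilon^2\kappa$ and $\psi(X,z)=-\epsilon^2\rho$.*

iii. *$X(\bar s)$ is continuous in $d$, and $\epsilon^{-2}(X-X_0-\epsilon Y)\to\xi_d$ uniformly on $S\times\Sigma$.*

iv. *The function $\epsilon^{-2}(z-z_0-\epsilon V)$ is bounded by $C/\sigma$ off $E$. For almost every $s$ it tends to $Z_d(s)$, uniformly in $d$.*

*Proof.* Let $B:=1+\max_\Sigma\|\xi_d\|_\infty$. For $|\chi|\le B$ write
$$X=X_0+\epsilon Y+\epsilon^2\chi,\qquad\hat z=z_0+\epsilon V+\epsilon^2\zeta.$$
By (2) and Taylor's formula, uniformly in $(s,\chi,d)$,
$$\psi(X,\hat z)+\epsilon^2\rho=\epsilon^2(\psi_X\chi+D\zeta+\psi^{(2)}+\rho)+o(\epsilon^2).$$
For some $C_1$ and all small $\epsilon$, this has norm at most $C_1\epsilon^2$, and $|X-X_0|+|\hat z-z_0|\le C_1\epsilon$. Choose $K$ with $C_1\le cK/2$ and $C_1\le c(K/2)^{1/2}$. By (R), there is a sequence $\epsilon\downarrow0$ along which $\delta:=K\epsilon^2$ satisfies $\ell(\delta)=o(\epsilon^2)$.

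In the measurable case take $E=\{\gamma<\delta\}$. In the piecewise continuous case, extend $\gamma$ continuously to each closed interval of continuity. There the compact set $\{\gamma\le\delta/2\}$ is covered by finitely many components of $\{\gamma<\delta\}$, and we let $E$ be the union of these. In both cases $\operatorname{meas}E=o(\epsilon^2)$, and $\gamma\ge\delta/2$ off $E$.

On $E$ put $z=z_0$ and $\nu=0$. Off $E$ put $\nu=\nu_0+\epsilon^2\kappa$ and $z=\hat z+D^+b$, where $b$ is given by Lemma 3.1 with $e=\epsilon^2\rho$. Since $\epsilon/\sigma$ is bounded off $E$, that lemma gives
$$\epsilon^{-2}(z-z_0-\epsilon V)=Z(s,\chi,d)+O(\theta_\epsilon/\sigma),\qquad\theta_\epsilon(s):=o(1)+\min\{1,\epsilon/\sigma(s)\}.\tag{3}$$
Here $o(1)$ is independent of $(s,\chi,d)$. In particular, off $E$,
$$(X-X_0,z-z_0)=\epsilon(Y,V)+O(\epsilon^2/\sigma)=O(\epsilon).$$

Regard $X'=\nu F(X,z)$ as an equation for $\chi$ with $\chi(0)=0$. Off $E$, Taylor's formula, (2) and (3) give
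$$\chi'=N(s,\chi,d)+O(\theta_\epsilon/\sigma).$$
On $E$ we have $X'=0$, and so
$$\chi'=-\epsilon^{-2}(X_0'+\epsilon Y')=N(s,\chi,d)+O(\epsilon^{-2}+1/\sigma).$$
The integral of the first error tends to zero by dominated convergence. The integral of the second tends to zero because $\operatorname{meas}E=o(\epsilon^2)$.

For fixed $\epsilon$ the equation is Lipschitz in $(\chi,d)$. By Gronwall's inequality with the integrable coefficient $C/\sigma$, we have $\chi-\xi_d=o(1)$ uniformly as long as $|\chi|\le B$. Hence, for small $\epsilon$, the solution exists on all of $S$ and (iii) holds. Then (iv) follows from (3). The continuity statement in Lemma 3.1 shows that $z$ is of class $\mathcal U$, and $\psi=-\epsilon^2\rho$ implies $(t,x,u)\in\mathcal A$. ∎

Given any $P(\bar s)\in\mathbb R^{n+2}$, define $P=(-\lambda_0,-h,p)$ and $\mu$ by
$$P'=-\nu_0(F_X^*P-\psi_X^*\mu),\qquad\mu:=(D^+)^*F_z^*P.\tag{4}$$
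Then $\lambda_0$ is constant and $|\mu|\le C/\sigma$. Put
$$\mathcal H(s,X,z):=\langle P(s),F(X,z)\rangle-\langle\mu(s),\psi(X,z)\rangle=H-h(s)-\sum_{\alpha\in R}\mu_\alpha(s)w_\alpha^2.$$
On $T$, (4) reads $P'=-\mathcal H_X^*$; that is, $\dot p=-H_x^*$ and $\dot h=H_t$. Differentiating $\langle P,\xi_d\rangle$, we obtain
$$\langle P(\bar s),\xi_d(\bar s)\rangle=\int_S\Big\{\nu_0\big[\mathcal H_z\zeta-\langle\mu,\rho\rangle+\tfrac12\mathcal H''(Y,V)^2\big]+\kappa\langle P,F\rangle\Big\}ds,\tag{5}$$
where $\mathcal H''$ is the Hessian in $(X,z)$.

## 4. The maximum principle and equality constraints

**THEOREM 4.1** *Suppose $(x_0,u_0)$ solves the problem and (R) holds. For each $(y,v)\in\mathcal Y_s$, in particular for $(0,0)$, there are a multiplier $(\lambda_0,p,\mu)$ with $|\mu|\le C\gamma^{-1/2}$ and an absolutely continuous function $h$ such that:*

a. *$h(t)=H(t,x_0(t),u_0(t),p(t),0,\lambda_0)$ and $\dot h=H_t$ a.e.*

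b. *$H(t,x_0(t),u,p(t),0,\lambda_0)\le h(t)$ whenever $(t,x_0(t),u)$ is a regular point of $\mathcal A$.*

c. *$J(y,v)\ge0$.*

*If the process is normal, there is exactly one multiplier with $\lambda_0=1$, and it satisfies $J\ge0$ on all of $\mathcal Y_s$.*

For equality constraints, (c) therefore covers every admissible variation. As in Arutyunov *et al.* (2010), nonregular control values are excluded from the maximum condition.

*Proof.* Put $y^0(t):=\int_{t_0}^t(L_xy+L_uv)$. Since $J$ is even, we may change the sign of $(y,v)$ and assume $y^0(t_1)\le0$.

Fix finitely many regular points as in Section 3. On $T$ take $Y=(y^0,0,y)$ and $V=(v,\eta)$. On the inserted intervals keep $Y$ constant and take $V=-D^+\psi_XY$. Then (2) holds and $\pi Y(\bar s)=0$.

We claim that $0$ is not interior to the convex set
$$\Gamma:=\{\xi_d(\bar s)+(a,0,0)\mid d\text{ a direction},\ a\ge0\}.$$
Otherwise there are $n+2$ directions $d_i$ such that each $\xi_{d_i}(\bar s)$ has negative first coordinate, and the points $\pi\xi_{d_i}(\bar s)$ are the vertices of a simplex with $0$ in its interior. Apply Lemma 3.3 to their convex hull. The continuous maps $d\mapsto\epsilon^{-2}\pi(X-X_0)(\bar s)$ converge uniformly to an affine homeomorphism onto that simplex. By Brouwer's theorem, each has a zero when $\epsilon$ is small. The corresponding path satisfies
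$$x^0(\bar s)-I(x_0,u_0)=\epsilon y^0(t_1)+\epsilon^2\big(\xi_d^0(\bar s)+o(1)\big)<0,$$
which contradicts Lemma 3.2.

Hence there is a unit vector $P(\bar s)$ with $\langle P(\bar s),\cdot\rangle\le0$ on $\Gamma$. In particular $\lambda_0\ge0$. Since the directions form a cone, (5) gives
$$\mathcal H_z=0,\qquad\mu_\alpha\ge0,\qquad\langle P,F\rangle=0\quad\text{a.e. in }T,\qquad\int_T\mathcal H''(Y,V)^2dt\le0.$$
It also gives $\langle P,F\rangle\le0$ on each inserted interval.

The equation $\mathcal H_z=0$ means $H_u=0$ and $\mu_\alpha w_\alpha=0$. Thus (1) and (a) hold, and (b) holds at the chosen points. Since $\eta_\alpha=0$ where $w_\alpha=0$, we have $\mu_\alpha\eta_\alpha^2=0$. The last integral is therefore $-J(y,v)$, and (c) follows.

The equation for $p$ in (4) is linear and homogeneous in $(\lambda_0,p)$. If this pair vanished at one time it would vanish identically, and (a) would give $h=0$, so that $P=0$. Hence $(\lambda_0,p,\mu)$ is a multiplier.

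On $T$, the system (4) does not depend on the inserted intervals, and each conclusion above is a closed condition on $P(t_1)$. By compactness of the unit sphere, one vector satisfies (b) at all regular points.

Finally, suppose the process is normal. Then $\lambda_0>0$. The difference of two multipliers with $\lambda_0=1$ satisfies (1) with $\lambda_0=0$, so its $p$ vanishes. Its $\mu$ then satisfies $G\mu=0$, and so vanishes a.e. ∎

## 5. Inequality constraints

For $(y,v)\in\mathcal Y$, the slack variation $-g_\alpha/(2w_\alpha)$ may be unbounded. Passing from $\mathcal Y_s$ to $\mathcal Y$ requires a further argument, and a further hypothesis.

**THEOREM 5.1** *Suppose $(x_0,u_0)$ is a normal solution with $\gamma^{-1}\in L^1$, and let $(1,p,\mu)$ be its multiplier. If $|\mu|/\gamma\in L^1$, then $J\ge0$ on $\mathcal C$. In particular, this conclusion holds for every normal solution with $\gamma^{-3/2}\in L^1$.*

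*Proof.* The last statement follows from $|\mu|\le C\gamma^{-1/2}$. Put $W:=1+|\mu|$, so that $W/\gamma\in L^1$.

Use Section 3 with no inserted intervals and with $(Y,V)=(0,0)$. Then $\xi_d$ and $Z_d$ are linear in $d$, and $|Z_d|\le C_d/\sigma$.

We first show that $d\mapsto\pi\xi_d(t_1)$ maps the directions with $\rho=0$ onto $\mathbb R^{n+1}$. By (5), a vector annihilating the range yields a solution of (4) with $\lambda_0=0$, $\mathcal H_z=0$ and $\langle P,F\rangle=0$. Normality gives $p=0$, and then $h=0$. We may therefore choose directions $d_1,\dots,d_{n+1}$, with $\rho=0$, that are mapped to the standard basis.

From now on $P=(-1,-h,p)$ is given by Theorem 4.1. Thus $\mathcal H=0$, $\mathcal H_z=0$ and $\langle P,F\rangle=0$ along the solution. Define
$$\Phi(d):=-\int_T\{\mathcal H''(\xi_d,Z_d)^2+2\kappa\mathcal H_X\xi_d\}\,dt.$$
The integral converges because $W/\gamma\in L^1$. We claim that
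$$\langle\mu,\rho\rangle=0\ \text{a.e. and }\ \pi\xi_d(t_1)=0\quad\Longrightarrow\quad\Phi(d)\ge0.\tag{6}$$

To prove this, apply Lemma 3.3 to the directions $d+\sum a_id_i$ with $|a_i|\le1$. Uniformly in $a$,
$$\epsilon^{-2}\pi(X-X_0)(t_1)=a+o(1).$$
By Brouwer's theorem there are $a^\epsilon\to0$ for which the left side vanishes. For the corresponding paths, Lemma 3.2 and (4) give
$$0\le-\langle P,X-X_0\rangle(t_1)=\int_T\{\mathcal H_X(X-X_0)-\nu\langle P,F(X,z)\rangle\}\,ds.\tag{7}$$

On $E$ we have $\nu=0$ and $\gamma<K\epsilon^2$. The contribution of $E$ to (7) is thus bounded in absolute value by
$$C\epsilon^2\int_EW\le CK\epsilon^4\int_EW/\gamma=o(\epsilon^4).$$

Off $E$ we have $\langle\mu,\psi(X,z)\rangle=-\epsilon^2\langle\mu,\rho\rangle=0$, and so $\langle P,F(X,z)\rangle=\mathcal H(s,X,z)$. Also $X-X_0=O(\epsilon^2)$ and $z-z_0=O(\epsilon^2/\sigma)=O(\epsilon)$. By Taylor's formula, the integrand of (7) divided by $\epsilon^4$ is bounded by $CW/\gamma$. By Lemma 3.3 it converges a.e. to
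$$-\tfrac12\mathcal H''(\xi_d,Z_d)^2-\kappa\mathcal H_X\xi_d.$$
Dominated convergence proves (6).

Now let $(y,v)\in\mathcal C$ and $\hat Y:=(y^0,0,y)$, with $y^0$ as before. Write $g_\alpha=g_\alpha^+-g_\alpha^-$ and put
$$\rho_\alpha:=g_\alpha^-,\qquad\eta^k_\alpha:=-\frac{kw_\alpha g_\alpha^+}{2(1+kw_\alpha^2)},\qquad\zeta^k:=(v,\eta^k),\qquad d^k:=(0,\zeta^k,\rho).$$
These are directions, and $\mu_\alpha\rho_\alpha=\mu_\alpha\eta_\alpha^k=0$ a.e. The residual $e^k:=\psi_X\hat Y+D\zeta^k+\rho$ has components
$$e^k_\alpha=g_\alpha^+/(1+kw_\alpha^2),\qquad e^k_\beta=0.$$
It is uniformly bounded. It tends to zero a.e., because $g_\alpha^+=0$ a.e. where $w_\alpha=0$.

The function $\chi^k:=\xi_{d^k}-\hat Y$ vanishes at $t_0$, and
$$(\chi^k)'=F_X\chi^k-F_zD^+(\psi_X\chi^k+e^k),\qquad Z_{d^k}-\zeta^k=-D^+(\psi_X\chi^k+e^k).$$
Hence $\chi^k\to0$ uniformly. Since $W/\gamma\in L^1$, also $Z_{d^k}-\zeta^k\to0$ in $L^2(W\,dt)$.

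Let $a^k:=\pi\xi_{d^k}(t_1)$, which tends to zero, and put $\hat d^k:=d^k-\sum a_i^kd_i$. By (6), $\Phi(\hat d^k)\ge0$. For these directions, $\xi\to\hat Y$ and $\kappa\to0$ uniformly, and $Z-\zeta^k\to0$ in $L^2(W\,dt)$.

The slack components of $Z$ enter $\Phi$ only through $2\sum\int\mu_\alpha Z_{w_\alpha}^2$. This term tends to zero because $\mu_\alpha\eta^k_\alpha=0$. Therefore $J(y,v)=\lim\Phi(\hat d^k)\ge0$. ∎

**NOTE 5.2** The trajectories used for comparison converge uniformly to $x_0$. Theorems 4.1 and 5.1 therefore hold for strong local minimizers as well.

## 6. Sharpness of the exponents

Let $\omega$ be an increasing homeomorphism of $[0,\infty)$. Say that a solution is *of type $\omega$* if $\ell(\delta)\le\omega(\delta)$ for all small $\delta$. In the next theorem, "every" refers to all problems of the form stated in Section 1, with either choice of $\mathcal U$.

**THEOREM 6.1**

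a. *Every normal solution of type $\omega$ has a multiplier if and only if*
$$\liminf_{\delta\downarrow0}\frac{\omega(\delta)}\delta=0\quad\text{and}\quad\int_0^1\frac{\omega(\delta)}{\delta^{3/2}}\,d\delta<\infty.\tag{8}$$

b. *Every normal solution of type $\omega$ has a multiplier for which $J\ge0$ on $\mathcal Y$ if and only if*
$$\int_0^1\frac{\omega(\delta)}{\delta^{5/2}}\,d\delta<\infty.\tag{9}$$
*The same holds with $\mathcal C$ in place of $\mathcal Y$.*

*Proof.* For $s>0$,
$$\int_T\gamma^{-s}dt=s\int_0^\infty\ell(\delta)\delta^{-s-1}d\delta.$$
Sufficiency thus follows from Theorems 4.1 and 5.1. The same formula shows that $(\omega^{-1})^{-s}$ is integrable near $0$ exactly when $\omega(\delta)\delta^{-s-1}$ is. Necessity follows from Examples 6.2–6.4, which have $C^\infty$ data and piecewise continuous global solutions. ∎

**EXAMPLE 6.2** Suppose the first condition in (8) fails. Choose $c>0$ with $\omega(\delta)\ge\delta/(2c)$ for small $\delta$. Minimize $\int_{-1}^1u_1^2\,dt$ subject to
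$$\dot x=u_1,\qquad x(\pm1)=1,\qquad x-tu_2+u_3^2=0.$$
A constraint of this kind appears in Arutyunov & Karamzin (2023).

Since controls are bounded, $x(0)\le0$, and the cost is at least $2$. This value is attained by
$$x_0=|t|,\qquad u_0=\big(\operatorname{sgn}t,\ (1+c)\operatorname{sgn}t,\ (c|t|)^{1/2}\big).$$
Here $\gamma=\det AA^*=t^2+4c|t|$, so $\ell(\delta)\le\delta/(2c)$.

Conditions (1) give $t\mu=0$, $\dot p=\mu$ and $p=2\lambda_0\operatorname{sgn}t$. Hence $p=0$ and $\lambda_0=0$. The solution is normal and has no multiplier, although $\gamma^{-s}\in L^1$ for every $s<1$.

**EXAMPLE 6.3** Suppose the integral in (8) diverges. On $[0,3]$ take smooth functions $\theta_1,\theta_2$, with $\theta_1=1$ on $[0,1]$ and $\theta_1=0$ on $[2,3]$, while $\theta_2=0$ on $[0,2]$ and $\theta_2>0$ on $(2,3]$. Minimize $\int_0^3(u_1^2-u_2)\,dt$ subject to
$$\dot x=\theta_2u_3,\qquad x(0)=x(3)=0,\qquad u_2^2-u_1^4-\theta_1x=0.$$

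Every admissible process has $\theta_1x=0$, so its cost is nonnegative. A solution is given by
$$x=u_3=0,\qquad u_2=u_1^2=\tfrac12[\omega^{-1}(t)]^{1/2},\qquad u_1\ge0.$$
It is of type $\omega$, since $\gamma\ge\omega^{-1}(t)$.

Conditions (1) give $\mu=\lambda_0[\omega^{-1}(t)]^{-1/2}$, $\dot p=-\theta_1\mu$ and $\theta_2p=0$. Boundedness of $p$ forces $\lambda_0=0$, and then $p=0$. Again the solution is normal and has no multiplier.

**EXAMPLE 6.4** Suppose (8) holds and (9) fails. On $T=[-1,1]$ put $a_0(t):=[\omega^{-1}(2|t|)]^{1/4}$. Then $a_0^{-2}$ is integrable, while $a_0^{-6}$ is not integrable near $0$. We make four choices, in this order.

i. Take $1/25=\tau_1>\tau_2>\cdots\to0$ such that $\int_{I_k}a_0^{-6}\ge15000(k+1)^2$, where $I_k:=[\tau_{k+1},\tau_k]$. Let $e_0$ be even and continuous, affine on each $I_k$, with $e_0(\tau_k)=1/k$ and $e_0=1$ on $[\tau_1,1]$. Then $e_0(0)=0$ and $\int_{I_k}e_0^2a_0^{-6}\ge15000$.

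ii. Take a smooth function $\Lambda(t,a,e)\ge0$, at least $1$ outside a compact set, whose zero set is the curve $\{(t,a_0(t),e_0(t))\mid t\in T\}$. This is possible because every closed set is the zero set of a smooth nonnegative function. By compactness there are $\Lambda_k>0$ such that, for $t\in I_k$,
$$\Lambda(t,a,e)<\Lambda_k\quad\Longrightarrow\quad a^6\le2a_0(t)^6\ \text{ and }\ |e|\ge e_0(t)/2.$$

iii. Take $\epsilon_k\downarrow0$ with $\epsilon_k^2e_0^2a_0^{-6}\le\Lambda_k$ on $I_k$, and put $M:=25/\epsilon_1^2$.

iv. Take a smooth function $\theta(t)$, zero at $0$ and positive elsewhere, with $\theta\le\epsilon_{k+1}e_0/24$ on each $I_k$.

With controls $(u,a,e,b,c_1,c_2)$, minimize
$$I=\int_{-1}^1\{u^2-3x^2+Mx^4+b+\Lambda(t,a,e)\}\,dt$$
subject to $\dot x=u$, $x(\pm1)=0$ and
$$b^2+c_1^2+c_2^2-2a^2b\le0,\qquad ex-a^2c_1-\theta\le0,\qquad-ex-a^2c_2-\theta\le0.$$

We show that $I\ge0$ for every admissible process. The constraints imply
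$$b\ge0,\qquad2a^6b\ge a^4(c_1^2+c_2^2)\ge\big[(|ex|-\theta)^+\big]^2.\tag{10}$$
Let $\epsilon:=\max|x|$, which we may assume positive. Note that $3\int x^2\le6\epsilon^2$.

If $\epsilon\ge\epsilon_1$, then
$$2\epsilon^3\le3\int x^2|u|\le\frac3{2\sqrt M}\int(u^2+Mx^4).$$
Thus $\int(u^2+Mx^4)\ge6\epsilon^2$, and $I\ge0$.

Otherwise $\epsilon_{k+1}\le\epsilon<\epsilon_k$ for some $k$. Suppose first that $|x(\tau)|\le\epsilon/6$ for some $\tau\in I_k$. Let $\bar x$ interpolate $x$ linearly at $-1,\tau,1$. By Wirtinger's inequality and the bound $\epsilon\le\|u\|_2$,
$$\|x-\bar x\|_2\le\frac{1+\tau}\pi\|u\|_2\le\tfrac13\|u\|_2,\qquad\|\bar x\|_2\le\frac\epsilon6\le\tfrac16\|u\|_2.$$
Hence $\int u^2\ge4\int x^2$, and $I\ge0$.

Suppose finally that $|x|>\epsilon/6$ on $I_k$. At almost every $t\in I_k$, either $\Lambda\ge\Lambda_k$, or else $a^6\le2a_0^6$ and $|ex|-\theta\ge e_0\epsilon/24$. By (iii) and (10), in both cases
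$$b+\Lambda\ge\epsilon^2e_0^2a_0^{-6}/2304.$$
By (i), the integral of $b+\Lambda$ exceeds $6\epsilon^2$, and once more $I\ge0$.

It follows that $x=u=b=c_1=c_2=0$, $(a,e)=(a_0,e_0)$ is a solution. Along it,
$$G=\operatorname{diag}(4a_0^4,\ a_0^4+4\theta,\ a_0^4+4\theta).$$
So $\gamma\ge\omega^{-1}(2|t|)$, and the solution is of type $\omega$. Stationarity in $u$ gives $p=0$, so the solution is normal. Its multiplier has $\lambda_0=1$ and $\mu=(1/(2a_0^2),0,0)$.

Take $y=1-t^2$ and $v=(\dot y,0,\dots,0)$. Then $g=(0,e_0y,-e_0y)$. The last two constraints are active only at $t=0$, where $e_0=0$. Thus $(y,v)\in\mathcal Y$, and its defining relations hold even at every $t$. However,
$$J(y,v)=\int_{-1}^1(2\dot y^2-6y^2)\,dt=-\frac{16}{15}<0.$$

**NOTE 6.5** With $\omega(\delta)=\delta^{3/2}$, Example 6.4 has $\gamma^{-s}\in L^1$ for every $s<3/2$. By Theorem 4.1 it satisfies $J\ge0$ on $\mathcal Y_s$. The same theorem applies to Valentine's equality constrained problem, which has the same $\gamma$, and gives its second-order condition. Yet $J\ge0$ fails on $\mathcal Y$.

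The cause is a pair of almost active constraints with zero multipliers. This resembles the envelope-like effect of Kawasaki (1988).

We close with a polynomial problem in which optimality is decided by the speed at which the control crosses the degenerate point.

**EXAMPLE 6.6** For an odd integer $k\ge1$, minimize
$$\int_{-1}^1\{u_1^2-3x^2+(u_2^k-t)^2\}\,dt$$
subject to $\dot x=u_1$, $x(\pm1)=0$ and $\pm x-u_2^2\le0$.

The process $x=u_1=0$, $u_2=t^{1/k}$ is normal, with multiplier $(1,0,0)$ and $\gamma=4|t|^{2/k}$. At $t=0$ both constraints are active and their $u$-gradients vanish. For every $k$, the variation $y=1-t^2$, $v=(\dot y,0)$ belongs to $\mathcal C$ and gives $J=-16/15$.

If $k\ge3$, then $\gamma^{-1}\in L^1$. By Theorem 5.1 and Note 5.2, the process is not a strong local minimizer.

If $k=1$, it is one. Indeed, let $\epsilon=\max|x|>0$ be small and put $\tau:=(\epsilon/24)^{1/2}$. If $|x|\le\epsilon/6$ somewhere in $[0,\tau]$, then $\int u_1^2\ge4\int x^2$ as in Example 6.4. Otherwise $|u_2|\ge2\tau$ a.e. on $[0,\tau]$, and the last term of the cost contributes at least $\tau^3\ge6\epsilon^2$. In both cases the cost is nonnegative.
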